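# Wave Focusing in Online Decentralized Kernel Learning via Linearized ADMM: Sharp Individual Regret and a Local Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how good the predictor of a single agent is when $N$ agents learn online by linearized ADMM (ODKLA). The dual variable turns the consensus step into a weakly damped wave equation, and we show that bounded data can focus the waves on any chosen agent. On every large bounded-degree expander, for every agent and every constant step size and penalty, the worst-case regret of that agent on the network's data over $T$ rounds is at least $N^{1+c}\sqrt T$. Plain diffusion attains $\mathcal O(N\sqrt{T\log N})$. Over expander families, the supremum of the exponent of $N$ for ODKLA is exactly $5/4$. The lower bounds extend to fixed linear time-invariant rules that broadcast one vector per round and correct for heterogeneous data, including EXTRA and exact diffusion. Gradient tracking, which broadcasts two vectors, escapes them. Finally, a low-pass filter inside each agent removes the effect. It gives the minimax regret $\mathcal O(N\delta^{-1/4}\sqrt{T\log N})$ for spectral gap $\delta$, even with quantized and censored messages.

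**Index Terms.** Decentralized online kernel learning, linearized ADMM, individual regret, expander graphs, lower bounds.

## I. Introduction

In decentralized online learning, agents that see separate data streams try to learn one common predictor by talking to their neighbors. Random features [2] make this practical for kernel methods, since they reduce a predictor to a vector of fixed length. The vectors can be reconciled by diffusion [3] or by the alternating direction method of multipliers (ADMM) [4], [5]. Xu, Wang, Chen and Tian [1] linearized the ADMM step to obtain ODKLA, and added quantization and censoring to obtain QC-ODKLA. They motivate this choice by faster convergence than diffusion.

The regret studied in [1] evaluates each cost at the iterate of the agent that owns it. Agents that never communicate already achieve $\mathcal O(N\sqrt T)$ in this measure. Whether an agent has learned the *common* predictor is measured by its individual regret, in which it is tested on everybody's data. For gossip-based gradient descent with spectral gap $\delta$, the classical bound on this regret is $\mathcal O(N^{5/4}\delta^{-1/2}\sqrt T)$ [7]. The mixing argument of [8] replaces the factor $N^{1/4}$ by $\sqrt{\log N}$. Accelerated gossip run in blocks achieves $\mathcal O(N\delta^{-1/4}\sqrt{T\log N})$ [9], and this was recently extended to compressed messages with one more logarithmic factor [10]. Sublinear regret bounds for online ADMM are known [4]–[6], but to our knowledge its true dependence on $N$ is not.

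There are good reasons to expect the dual variable to help. It removes the bias caused by heterogeneous data, as do EXTRA [11], exact diffusion or NIDS [12], [13], and gradient tracking [14]. Unlike gradient tracking, it needs only one broadcast vector per round. On static quadratic problems, ADMM can even gain a square root over gradient descent [15]. In this article we ask what the dual variable costs an individual agent when the data keep changing. The contributions are as follows.

- On every bounded-degree expander, at every agent and under every constant tuning, ODKLA is worse than diffusion by a power of $N$ in the worst case. The same is true of every fixed linear rule that removes the bias with one broadcast vector. This separates all such rules from gradient tracking.
- The individual regret of ODKLA is $\mathcal O(N^{5/4}\delta^{-1/2}\sqrt T)$, and neither network exponent can be improved.
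- A local filter with $\mathcal O(\log N)$ stages brings QC-ODKLA to the minimax rate. This matches the rate of [9], without blocks or inner gossip loops.

Several ingredients have precedents. Describing exact methods by transfer functions follows [16]. Two integrators are known to amplify disturbances along directed or asymmetric vehicle strings [17], [18], and other scaling failures of higher-order consensus appear in [19]. Our networks are undirected and uniformly stable, so their eigenvalues do not reveal the effect. It is a finite analogue of the difference between $L^1$ and $L^2$ spectra on hyperbolic space [20]. Local frequency analysis of waves on a graph appears in [21], and the fact that averaging waves over time produces diffusion is classical [22].

Section II gives the preliminaries and Section III states the problem. Section IV presents the algorithms and Section V their regret. Section VI compares them with benchmarks, and Section VII concludes.

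**Notation.** $\mathbf 1$ is the all-ones vector, and $\mathbf 1_j$, $\mathbf 1_S$ are the indicators of an agent and of a set. $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Sequences vanish for $t\le0$, and $\mathbf X(z)=\sum_t\mathbf X_tz^{-t}$. The constant $C$ may change from line to line and is absolute unless stated otherwise.

## II. Preliminaries

### A. Network and communication models

**Network model.** The agents form a connected undirected graph with $N\ge3$ vertices, degrees $d_i$, maximum degree $d$, degree matrix $\mathbf D$ and adjacency matrix $\mathbf W$. The spectral gap is
$$\delta:=\lambda_2(\mathbf D-\mathbf W)/(2d),$$
where $\lambda_2$ is the second smallest eigenvalue. The standard bounds $N^{-2}\le\lambda_2\le 2d$ give $1/(2N^3)\le\delta\le1$. A $(d,\delta_0)$-*expander* is a graph with maximum degree $d$ and $\delta\ge\delta_0$. We use the fact that 3-regular graphs with gap above an absolute positive constant exist on every large even number of vertices [23].

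**Communication model.** Rounds are synchronous. In each round an agent predicts, observes its own sample, and may broadcast once to its neighbors $\mathcal N_i$.

### B. Random feature mapping

The agents share frequencies $\boldsymbol\omega_1,\dots,\boldsymbol\omega_L$ drawn from the Fourier transform of the kernel. A predictor has the form $\mathbf x\mapsto\boldsymbol\theta^\top\boldsymbol\phi_L(\mathbf x)$, where
$$\boldsymbol\phi_L(\mathbf x)=L^{-1/2}\big[\cos(\boldsymbol\omega_l^\top\mathbf x),\ \sin(\boldsymbol\omega_l^\top\mathbf x)\big]_{l=1}^L\in\mathbb R^{2L}.$$
We use only that $\|\boldsymbol\phi_L(\mathbf x)\|=1$, so all results hold for every draw.

## III. Problem Statement

At time $t$, agent $i$ receives $(\mathbf x_{i,t},y_{i,t})$, which defines the cost $\mathcal L_{i,t}(\boldsymbol\theta)=\ell(\boldsymbol\theta^\top\boldsymbol\phi_L(\mathbf x_{i,t}),y_{i,t})$. We bound the comparator instead of adding a ridge term. If agent $j$ predicts with $\tilde{\boldsymbol\theta}_{j,t}$, its *individual regret* is
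$$\mathcal R_j(T)=\sum_{t=1}^T\sum_{i=1}^N\mathcal L_{i,t}(\tilde{\boldsymbol\theta}_{j,t})-\min_{\|\boldsymbol\theta\|\le1}\sum_{t=1}^T\sum_{i=1}^N\mathcal L_{i,t}(\boldsymbol\theta).$$
The data are arbitrary. The parameters of an algorithm may depend on the graph and on $T$, but are constant in time, as in the regret theorem of [1]. The question is how $\mathcal R_j(T)$ grows with the network under the best choice of parameters.

## IV. Algorithm Development

### A. ODKLA as a wave equation

Fix $\eta\ge0$ and $\rho>0$, and let $m_i=\eta+2\rho d_i$. Starting from zero, the updates of [1] are
$$\boldsymbol\theta_{i,t+1}=\boldsymbol\theta_{i,t}-\frac1{m_i}\Big[\mathbf g_{i,t}+\rho\sum_{j\in\mathcal N_i}(\hat{\boldsymbol\theta}_{i,t}-\hat{\boldsymbol\theta}_{j,t})+\boldsymbol\gamma_{i,t}\Big],\tag{1}$$
$$\boldsymbol\gamma_{i,t+1}=\boldsymbol\gamma_{i,t}+\rho\sum_{j\in\mathcal N_i}(\hat{\boldsymbol\theta}_{i,t+1}-\hat{\boldsymbol\theta}_{j,t+1}).\tag{2}$$
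Here $\mathbf g_{i,t}=\nabla\mathcal L_{i,t}(\tilde{\boldsymbol\theta}_{i,t})$, and $\hat{\boldsymbol\theta}_{i,t}$ is the copy of $\boldsymbol\theta_{i,t}$ known to the neighbors. In ODKLA, $\tilde{\boldsymbol\theta}=\hat{\boldsymbol\theta}=\boldsymbol\theta$.

Stack the local vectors as rows of $\boldsymbol\Theta_t,\hat{\boldsymbol\Theta}_t,\tilde{\boldsymbol\Theta}_t,\mathbf G_t$, and let $\mathbf E_t=\boldsymbol\Theta_t-\hat{\boldsymbol\Theta}_t$. Define
$$\mathbf M=\mathrm{diag}(m_i),\qquad m=\max_i m_i,\qquad a=\rho d/m\le\tfrac12,\qquad \mathbf A=\rho\mathbf M^{-1}(\mathbf D-\mathbf W).$$
Let $p_i=m_i/\sum_lm_l$ and $\boldsymbol\Pi=\mathbf 1\mathbf p^\top$. Then $m/d\le m_i\le m$, $\ 1/(dN)\le p_i\le d/N$, and $A_{ii}\le a$.

The matrix $\mathbf A$ is self-adjoint for the inner product weighted by $\mathbf p$, and $\boldsymbol\Pi$ is the orthogonal projection onto its kernel. Let $\nu$ be its smallest nonzero eigenvalue. By the Gershgorin and Courant–Fischer theorems, the nonzero eigenvalues lie in $[\nu,2a]$ and $2a\delta\le\nu\le d\delta$. For any function $f$ and vector $\mathbf v$, it follows that
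$$|\mathbf 1_j^\top f(\mathbf A)(\mathbf I-\boldsymbol\Pi)\mathbf v|^2\le p_j^{-1}\max_{[\nu,2a]}|f|^2\sum_ip_i|v_i|^2.\tag{3}$$
In particular, $\|f(\mathbf A)(\mathbf I-\boldsymbol\Pi)\|_\infty\le\sqrt{dN}\max_{[\nu,2a]}|f|$.

Subtracting two consecutive instances of (1) and using (2) gives a damped wave equation,
$$\boldsymbol\Theta_{t+1}-2\boldsymbol\Theta_t+\boldsymbol\Theta_{t-1}+\mathbf A(2\hat{\boldsymbol\Theta}_t-\hat{\boldsymbol\Theta}_{t-1})=-\mathbf M^{-1}(\mathbf G_t-\mathbf G_{t-1}).$$
Equivalently,
$$\hat{\boldsymbol\Theta}=-k(z,\mathbf A)\big[\mathbf M^{-1}\mathbf G+(z-1)\mathbf E\big],\qquad k(z,\lambda)=\frac{z-1}{(z-1)^2+(2z-1)\lambda}.\tag{4}$$
Write $k(z,\lambda)=\sum_{n\ge1}k_n(\lambda)z^{-n}$. Then
$$k_1=1,\qquad k_2=1-2\lambda,\qquad k_{n+1}=(1-\lambda)(2k_n-k_{n-1})\quad(n\ge2).\tag{5}$$
The solution is $k_n(\sin^2\varphi)=\cos^{n-2}\varphi\,\cos n\varphi$. Hence $|k_n(\lambda)|\le(1-\lambda)^{(n-2)/2}$ for $n\ge2$, and
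$$\sum_n\max_{[\nu,1]}|k_n|\le3/\nu,\qquad\sum_nn\,|k_n(\nu)|\le C/\nu^2.\tag{6}$$

### B. Exact single-broadcast rules

Suppose that all agents run the same linear time-invariant recursion, with input $\mathbf X=-\mathbf M^{-1}\mathbf G$ and one broadcast signal $\mathbf Y$. Such a recursion reads
$$\mathbf Y=f_3\mathbf X-f_2\mathbf A\mathbf Y,\qquad\boldsymbol\Theta=f_0\mathbf X-f_4\mathbf A\mathbf Y,$$
with scalar transfer functions $f_l(z)$. Eliminating $\mathbf Y$ and setting $f_1=f_0f_2-f_3f_4$ gives
$$\boldsymbol\Theta=-k(z,\mathbf A)\mathbf M^{-1}\mathbf G,\qquad k(z,\lambda)=\frac{f_0(z)+\lambda f_1(z)}{1+\lambda f_2(z)}=\sum_{n\ge1}k_n(\lambda)z^{-n}.\tag{7}$$
We call (7), with predictors $\tilde{\boldsymbol\Theta}=\boldsymbol\Theta$, an *exact rule* if the following hold.

1. $f_0,f_1,f_2$ are real, rational and strictly proper. Each $k_n$ is then a polynomial.
2. $0\le k_n(0)\le1$ and $k_n(0)\to1$. Thus an isolated agent performs gradient descent, possibly smoothed in time.
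3. $k(z,\lambda)\to0$ as $z\to1$, for each $\lambda\in(0,1]$. For a stable rule, this says that constant gradients leave no permanent disagreement.

A *tuning* is a pair $(\eta,\rho)$ together with either the weights $m_i=\eta+2\rho d_i$ or the common weight $m_i=\eta+2\rho d$. In both cases the facts about $\mathbf M$ and $\mathbf A$ above hold. Moreover, $\mathbf A$ is a continuous function of $a\in(0,\frac12]$ alone, and it tends to $\mathbf 0$ with $a$.

ODKLA is the exact rule with $f_0=1/(z-1)$, $f_1=0$ and $f_2=(2z-1)/(z-1)^2$. With a common weight, this rule is EXTRA with mixing matrices $\mathbf I-2\mathbf A$ and $\mathbf I-\mathbf A$. Changing $f_1$ to $-f_0$ gives exact diffusion and NIDS.

### C. F-ODKLA: filtered ODKLA

Disagreement in (4) resonates only at frequencies of order $\sqrt\nu$ or higher, so an agent can suppress it locally. Put $\boldsymbol\theta^{(0)}_{i,t}=\boldsymbol\theta_{i,t}$ and
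$$\boldsymbol\theta^{(l)}_{i,t}=\big(1-\tfrac1\tau\big)\boldsymbol\theta^{(l)}_{i,t-1}+\tfrac1\tau\boldsymbol\theta^{(l-1)}_{i,t}\quad(1\le l\le K),\qquad\tilde{\boldsymbol\theta}_{i,t}=\boldsymbol\theta^{(K)}_{i,t}.\tag{8}$$
We keep the communication stage of QC-ODKLA, with a constant censoring threshold $\zeta$. Its quantizer $Q$ divides $[-2^{b-1}\Delta,2^{b-1}\Delta)$ into cells of length $\Delta$ and maps each coordinate to the midpoint of its cell.

> **Algorithm 1: F-ODKLA (run at agent $i$)**
>
> Set all variables to zero. For $t=1,\dots,T$:
> 1. Predict with $\tilde{\boldsymbol\theta}_{i,t}$ and compute $\mathbf g_{i,t}=\nabla\mathcal L_{i,t}(\tilde{\boldsymbol\theta}_{i,t})$.
> 2. Compute $\boldsymbol\theta_{i,t+1}$ by (1), and let $\mathbf h_{i,t}=\boldsymbol\theta_{i,t+1}-\hat{\boldsymbol\theta}_{i,t}$.
> 3. If $\|\mathbf h_{i,t}\|\ge\zeta$, broadcast $Q(\mathbf h_{i,t})$.
> 4. Add each vector sent or received to its sender's copy $\hat{\boldsymbol\theta}$. Keep the other copies unchanged.
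> 5. Compute $\boldsymbol\gamma_{i,t+1}$ by (2) and $\tilde{\boldsymbol\theta}_{i,t+1}$ by (8).

**Remark 1.** With $K,\tau$ fixed and perfect messages, the map from gradients to predictors is again an exact rule. Theorem V.4 therefore shows that the filter has to depend on $N$.

## V. Regret Analysis

**Assumption V.1.** The costs are convex and differentiable, with $\|\nabla\mathcal L_{i,t}\|\le1$.

Other bounds on the gradients and the comparator follow by rescaling. Let $\mathcal R_j^\star(T)$ be the supremum of $\mathcal R_j(T)$ over all such cost sequences, fixed in advance.

All our lower bounds use a single input $\mathbf x$, the loss $\ell(\hat y,y)=y\hat y$, and labels $y_{i,t}=g_{i,t}\in[-1,1]$. The iterates are then multiples $\theta_{i,t}\boldsymbol\phi_L(\mathbf x)$, so the problem is scalar. A *pattern* is a sequence $\mathbf g_1,\dots,\mathbf g_B\in[-1,1]^N$. Its *value* at agent $j$ is $\sum_{t\le B}(\mathbf 1^\top\mathbf g_t)\theta_{j,t}$.

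**Lemma V.2.** Fix an exact rule and a tuning. If a pattern of length $B$ has value at least $NBH/m$, where $H>0$, then $\mathcal R_j^\star(T)\ge\frac N{2d}\sqrt{HT}$ for all $T\ge\max\{B,H\}$.

*Proof.* Repeat the pattern $\lfloor T/B\rfloor$ times, multiply the copies by independent uniform signs, and pad with zeros. The rule is linear and time-invariant, so cross terms between different copies have mean zero. Comparing with $\theta=0$ gives $\mathcal R_j^\star(T)\ge NHT/(2m)$.

Next take $\mathbf g_t=-\beta\mathbf M\mathbf 1$ for all $t$, with $\beta=\min\{1/m,1/T\}$. Then $\theta_{j,t}\le\beta(t-1)$. Comparing with $\theta=1$ gives
$$\mathcal R_j^\star(T)\ge\frac{\beta T}2\sum_im_i\ge\frac N{2d}\min\{T,m\}.$$
Use the first bound if $m\le\sqrt{HT}$ and the second otherwise. ∎

For a constant pattern $\mathbf g_t=\mathbf g$ we have $\sum_{t\le B}\theta_{j,t}=-\mathbf w_B^\top\mathbf M^{-1}\mathbf g$, where
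$$\mathbf w_B^\top=\mathbf 1_j^\top\sum_{n<B}(B-n)k_n(\mathbf A),\qquad0\le\mathbf w_B^\top\mathbf 1\le B^2/2.$$
Define the *overshoot* of agent $j$ as $V_j=\sup_B\|\mathbf w_B\|_1/B^2$, which may be infinite.

**Lemma V.3.** Fix an exact rule, a graph with $N\ge2d+2$, and $X\ge2$.

(a) There are $a_0>0$ and $B$ such that every tuning with $a\le a_0$ has a pattern of length $B$ with $H=X/(16d)$. For ODKLA one can take $a_0=1/(24X^2)$ and $B=\lceil X\rceil$.

(b) Suppose $V_j>X$ for every tuning. Then there is $T_0$ such that $\mathcal R_j^\star(T)\ge N\sqrt{XT}/(9d^{3/2})$ for every tuning and all $T\ge T_0$. For ODKLA one can take $T_0=24X^2\sqrt{dN}/\delta$.

*Proof.* (a) Take $\mathbf g=\mathbf M(\mathbf 1-2\cdot\mathbf 1_j)/m$. Then $\mathbf 1^\top\mathbf g\ge(N-1)/d-1\ge N/(2d)$, and
$$m\sum_{t\le B}\theta_{j,t}=2\mathbf w_B^\top\mathbf 1_j-\mathbf w_B^\top\mathbf 1.$$
It suffices to make the right side at least $B^2/8$ for some $B\ge X$. At $\mathbf A=\mathbf 0$ it equals $\sum_{n<B}(B-n)k_n(0)$, which is at least $B^2/4$ for large $B$. Continuity gives $a_0$.

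For ODKLA, use (5) and $\|\mathbf A\|_\infty\le2a$. As long as $6an^2\le1$, induction gives
$$\|k_n(\mathbf A)-\mathbf I\|_\infty\le6an^2,\qquad\|k_{n+1}(\mathbf A)-k_n(\mathbf A)\|_\infty\le12an.$$
With the stated $a_0$ and $B$, the diagonal entries of $k_n(\mathbf A)$ are at least $3/4$ for $n<B$. The right side is then at least $\frac12\binom B2\ge B^2/8$.

(b) Suppose $\|\mathbf w_B\|_1>XB^2$, and take
$$\mathbf g=\mathbf M(2\cdot\mathbf 1-\operatorname{sign}\mathbf w_B)/(3m).\tag{9}$$
Its entries lie in $[1/(3d),1]$, and
$$\sum_{t\le B}\theta_{j,t}\ge\frac{\|\mathbf w_B\|_1-B^2}{3m}\ge\frac{XB^2}{6m}.$$
So this pattern allows $H=X/(18d)$.

For each type of weights, the open sets $\{a:\|\mathbf w_B\|_1>XB^2\}$ cover $[a_0,\frac12]$. By compactness, finitely many lengths $B$ suffice. Part (a) handles $a\le a_0$, and Lemma V.2 gives the claim.

For ODKLA, (3) and (6) give $\|\mathbf w_B\|_1\le B^2/2+3B\sqrt{dN}/\nu$. Every $B$ used above is therefore at most $2\sqrt{dN}/\nu\le\sqrt{dN}/(a_0\delta)$. ∎

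**Remark 2.** In (9), every gradient in the network is constant and positive, so every agent's data ask for a smaller $\theta$. Agent $j$ nevertheless moves upward, by an amount proportional to the overshoot.

We can now state the main result.

**Theorem V.4.** Fix an exact rule, $d$ and $\delta_0>0$. There are $c>0$ and $N_0$ with the following property. For every $(d,\delta_0)$-expander with $N\ge N_0$, there is $T_0$ such that
$$\mathcal R_j^\star(T)\ge N^{1+c}\sqrt T$$
for every agent $j$, every tuning and all $T\ge T_0$. For ODKLA one can take $T_0=24\sqrt d\,N^{3/2}/\delta_0$.

*Proof.* See Appendices A and B. ∎

**Theorem V.5.** Fix an exact rule and $\varepsilon>0$. For some $\delta_0>0$ there are arbitrarily large $(4,\delta_0)$-expanders, each with an agent $j$ and a number $T_0$, such that
$$\mathcal R_j^\star(T)\ge N^{5/4-\varepsilon}\sqrt T$$
for every tuning and all $T\ge T_0$. For ODKLA, $T_0$ can be taken as in Theorem V.4.

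*Proof.* See Appendix C. ∎

For ODKLA, the exponent $5/4$ is sharp and the dependence on the gap is $\delta^{-1/2}$.

**Theorem V.6.** (a) On every graph, ODKLA with $\eta=2\rho d$ and $m=N^{1/4}\sqrt{T/\delta}$ satisfies
$$\max_j\mathcal R_j^\star(T)\le26\,N^{5/4}\sqrt{T/\delta}.$$
(b) On every graph with $N\ge2d+2$, for every tuning and all $T\ge C\delta^{-3}$, ODKLA satisfies
$$\max_j\mathcal R_j^\star(T)\ge\frac{N}{8d^2}\sqrt{T/\delta}.$$

*Proof.* See Appendix D. ∎

The filter improves both exponents.

**Theorem V.7.** Run F-ODKLA with $\eta=2\rho d$ and
$$K=\lceil\ln(N/\delta)\rceil,\qquad\tau=1+8/\sqrt\delta,\qquad m=\delta^{-1/4}\sqrt{KT},$$
$$\zeta=m/T,\qquad\Delta=\zeta\sqrt{2/L},\qquad b=7+\lceil\log_2(\sqrt{NL}/\delta)\rceil.$$
On every graph and for every $T$, the input of the quantizer stays within its range, and
$$\max_j\mathcal R_j^\star(T)\le CN\delta^{-1/4}\sqrt{T\ln N}.$$

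*Proof.* See Appendix E. ∎

**Remark 3.** On linear costs, linearization changes nothing, so the lower bounds also apply to online ADMM with exact local minimization. They hold for regression with the Huber loss of unit slope as well. To see this, replace the $g_{i,t}$ by independent signs with these means, produced by labels far outside the range of reachable predictions. The costs are then affine on that range. Since $\theta_{j,t}$ is linear in earlier gradients, the expected regret against any fixed comparator is unchanged.

**Remark 4.** The bad data sequence depends on $j$. On any one sequence, the proof of Theorem V.6(a) with $m=\sqrt{T/\delta}$ bounds the *average* of $\mathcal R_j(T)$ over agents by $\mathcal O(N\sqrt{T/\delta})$, because the factor $p_j^{-1}$ in (3) is then not needed. This is why analyses in the Frobenius norm do not detect the effect.

## VI. Comparison with Benchmarks

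The comparison is analytic, and we report no simulations.

**Diffusion and gradient tracking.** Use the common weight $m$ and $\mathbf P=\mathbf I-(\mathbf D-\mathbf W)/(2d)$. As in [8],
$$\kappa:=\sum_{t\ge0}\|\mathbf P^t-\boldsymbol\Pi\|_\infty\le\sum_{t\ge0}\min\{2,\sqrt Ne^{-\delta t}\}\le C\delta^{-1}\ln N.$$
Diffusion is $\boldsymbol\Theta_{t+1}=\mathbf P(\boldsymbol\Theta_t-\mathbf G_t/m)$, and it keeps each agent within $\kappa/m$ of the network mean. Gradient tracking is $\boldsymbol\Theta=-(z-1)(z\mathbf I-\mathbf P)^{-2}\mathbf G/m$, and it keeps each agent within $2\kappa^2/m$. In both methods the mean performs gradient descent, so inequality (13) of Appendix D applies. Optimizing $m$ gives $\mathcal O(N\sqrt{\kappa T})$ and $\mathcal O(N\kappa\sqrt T)$, respectively.

**The limit for all algorithms.** We recall the standard delay argument (cf. [9]). Suppose that at least half of the agents are at distance $r$ or more from $j$, where $r\le T$. Give them a common random sign as gradient, redrawn every $r$ rounds, and give the others zero. The prediction of $j$ is independent of the current sign, so its expected regret is $\Omega(N\sqrt{rT})$.

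On bounded-degree graphs one can take $r=\Omega(\log N)$. On the graphs of Appendix C with $q\le2^h$, one can take $r=(h-1)q=\Omega(\delta^{-1/2}\log N)$. Hence the rate in Theorem V.7 cannot be improved in general.

**Table I.** Worst-case individual regret on bounded-degree expanders, under the best tuning and for large $T$.

| Method | Vectors per round | Removes bias | Regret |
|---|---|---|---|
| Diffusion | 1 | no | $\Theta(N\sqrt{T\log N})$ |
| Gradient tracking | 2 | yes | $\mathcal O(N\sqrt T\log N)$ |
| ODKLA, EXTRA, exact diffusion | 1 | yes | at least $N^{1+c}\sqrt T$ on all expanders, and $N^{5/4-\varepsilon}\sqrt T$ on some |
| F-ODKLA (filter grows with $N$) | 1 | yes, up to message error | $\Theta(N\sqrt{T\log N})$ |

## VII. Conclusion

A fixed linear rule cannot remove the heterogeneity bias, broadcast a single vector, and keep individual regret nearly linear in $N$ on expanders. Any two of these properties can be achieved together. For linearized ADMM, the sharp exponents are $5/4$ in the network size and $1/2$ in the inverse gap. A local filter restores the minimax rate.

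The lower bounds use heterogeneous data that change over time, and they make no claim about identically distributed streams. The exponent $c$ produced by our proof is very small. Its true value on a given expander family is open, as is the behavior of time-varying rules.

## Appendix

### A. Exactness bounds the resolvent by the overshoot

Define the row vector $\mathbf u(\xi)=\mathbf 1_j^\top\xi(\xi\mathbf I-\mathbf A)^{-1}$. It extends analytically to $\xi=0$, with value $\mathbf p^\top$.

**Lemma A.1.** Fix an exact rule and $\psi\in(0,\pi/6]$. There are $r_0,C_0>0$, depending only on the rule and $\psi$, such that for every graph, tuning and agent,
$$\|\mathbf u(re^{\pm\mathrm i\psi})\|_1\le C_0(1+V_j)\qquad(0\le r\le r_0).$$

*Proof.* We may assume $V_j<\infty$ and $r>0$. By conjugation it suffices to treat $+\psi$. All limits below are as $z\to1$.

*Step 1: $f_2$ has a multiple pole at $1$.* Take $\lambda\ne\lambda'$ in $(0,1]$, and put $\epsilon=k(z,\lambda)$ and $\epsilon'=k(z,\lambda')$. Both tend to $0$. Eliminating $f_1$ from (7) gives
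$$(\lambda'-\lambda)f_0=\lambda'\epsilon-\lambda\epsilon'+\lambda\lambda'(\epsilon-\epsilon')f_2.$$
Since $f_0$ is rational and $k_n(0)\to1$, we have $(z-1)f_0\to1$. So $f_2$ has a pole of some order $n_0\ge2$. Dividing $f_0+\lambda f_1=\epsilon(1+\lambda f_2)$ by $f_2$ then shows that $f_1/f_2\to0$.

Put $\xi(z)=-1/f_2(z)=c_0(z-1)^{n_0}(1+o(1))$, where $c_0\ne0$ is real. By (7),
$$k(z,\lambda)=\frac{f_1}{f_2}+\Big(f_0-\frac{f_1}{f_2}\Big)\frac{\xi(z)}{\xi(z)-\lambda}.$$
Therefore
$$(z-1)\mathbf 1_j^\top k(z,\mathbf A)=o(1)\,\mathbf 1_j^\top+(1+o(1))\,\mathbf u(\xi(z)),\tag{10}$$
where the $o(1)$ terms are scalars that depend only on the rule and $z$.

*Step 2: the ray is reached from outside the unit disc.* Near $1$, the function $\xi/c_0$ is the $n_0$-th power of a conformal map with derivative $1$ at $z=1$. So for small $r$, the equation $\xi(z)=re^{\mathrm i\psi}$ has $n_0$ solutions near $1$. The directions of $z-1$ converge, as $r\to0$, to those of the $n_0$-th roots of $e^{\mathrm i\psi}/c_0$.

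One of these roots has positive real part. For $n_0\ge3$, this holds because they are equally spaced. For $n_0=2$, it holds because $e^{\mathrm i\psi}/c_0$ is not real. The corresponding solution satisfies $1<|z|\le2$ and $|z-1|\le C_1(|z|-1)$ for all small $r$, with $C_1$ depending only on the rule and $\psi$.

*Step 3: the transfer function is bounded there.* We have
$$\sum_B\mathbf w_B^\top z^{-B}=\frac z{(z-1)^2}\,\mathbf 1_j^\top k(z,\mathbf A).$$
This holds for large $|z|$, and it extends analytically to $|z|>1$ because $\|\mathbf w_B\|_1\le V_jB^2$. Using $\sum_BB^2x^{-B}=x(x+1)/(x-1)^3$, we get
$$\|(z-1)\mathbf 1_j^\top k(z,\mathbf A)\|_1\le V_j\frac{|z-1|^3(|z|+1)}{(|z|-1)^3}\le3C_1^3V_j.$$
Together with (10), this proves the lemma. ∎

### B. Proof of Theorem V.4

Let $\mathbf U(\xi)=\mathbf u(a\xi)$. This is the row vector of Appendix A for the matrix $\mathbf A/a$, whose diagonal entries are at most $1$ and whose nonzero eigenvalues are at least $2\delta_0$. Take $\psi=\pi/6$ in Lemma A.1 and set $R=\min\{r_0,\delta_0\}\le1$. We bound $\|\mathbf U(x)\|_1$ from both sides for real $x\in(0,R/2]$.

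*Upper bound.* The function $\mathbf U$ is analytic for $|\xi|<2\delta_0$. By (3), $\|\mathbf U(\xi)\|_1\le1+\sqrt{dN}$ for $|\xi|\le R$.

Apply the maximum principle to $N^{-\xi^2/R^2}\mathbf U(\xi)$ on the sector $|\xi|\le R$, $|\arg\xi|\le\pi/6$. In this sector $\operatorname{Re}\xi^2\ge|\xi|^2/2$. The $\ell_1$ norm is thus at most $2\sqrt d$ on the arc, and at most $C_0(1+V_j)$ on the two radii. Hence
$$\|\mathbf U(x)\|_1\le\big(C_0(1+V_j)+2\sqrt d\big)N^{x^2/R^2}.\tag{11}$$

*Lower bound.* Let $\mathbf q_t=\mathbf 1_j^\top e^{-t\mathbf A/a}$. This is the law at time $t$ of a continuous-time random walk from $j$ with jump rates at most $1$. Checking on eigenvectors gives
$$\mathbf U(x)=\mathbf p^\top-x\int_0^\infty e^{xt}(\mathbf q_t-\mathbf p^\top)\,dt.$$
Put $t_0=\ln N/(4\ln d)$ and $t_1=\ln N/\delta_0\ge t_0$. Let $S$ be the ball of radius $\lfloor2t_0\rfloor$ around $j$. We use three estimates.

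- Since $|S|\le2d^{2t_0}=2\sqrt N$, we have $\mathbf p^\top\mathbf 1_S\le2d/\sqrt N$.
- Leaving $S$ takes more than $2t_0$ jumps. By Markov's inequality, $\mathbf q_t\mathbf 1_S\ge\frac12$ for $t\le t_0$.
- By (3), $|(\mathbf q_t-\mathbf p^\top)\mathbf 1_S|\le\sqrt{dN}e^{-2\delta_0t}$.

Use the first two estimates and $\mathbf q_t\mathbf 1_S\ge0$ on $[0,t_1]$, and the third beyond $t_1$. Since $x\le\delta_0/2$,
$$x\int_0^\infty e^{xt}(\mathbf q_t-\mathbf p^\top)\mathbf 1_S\,dt\ \ge\ \frac{e^{xt_0}-1}2-\frac{2d}{\sqrt N}e^{xt_1}-\sqrt{dN}e^{-\delta_0t_1}.$$
The two subtracted terms are at most $2d$ and $1$. Therefore
$$\|\mathbf U(x)\|_1\ge|\mathbf U(x)\mathbf 1_S|\ge\tfrac12N^{x/(4\ln d)}-2d-3.\tag{12}$$

*Comparison.* The exponent is linear in $x$ in (12) and quadratic in (11). Choose $x=R^2/(8\ln d)$ and put $c_1=R^2/(64\ln^2d)$. The two exponents become $2c_1$ and $c_1$.

It follows that $V_j>N^{c_1/2}$ for every agent and tuning, once $N$ exceeds a bound depending only on the rule, $d$ and $\delta_0$. Lemma V.3(b) with $X=N^{c_1/2}\le\sqrt N$ gives the theorem with $c=c_1/5$. ∎

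### C. Proof of Theorem V.5

Assume $\varepsilon<1/4$. Take the complete binary tree of even depth $h$, and replace each edge by a path of $q\ge2$ edges. Join the $2^h$ leaves by a 3-regular expander. Then $d=4$ and $N\le2q\,2^h$. Let $j$ be the root, which we count as a branching vertex.

*The graph is an expander.* Let $f$ be a function on the vertices, shifted to have mean zero on the leaves. Let $\mathcal E$ be the sum of its squared differences over all edges. The expander gives $\sum_{\text{leaves}}f^2\le C\mathcal E$.

For a branching vertex $x$, summing over its two children $y$ in the original tree,
$$f_x^2\le\sum_y\Big[\tfrac34f_y^2+\tfrac32(f_x-f_y)^2\Big].$$
Each $(f_x-f_y)^2$ is at most $q\,\mathcal E_{xy}$, where $\mathcal E_{xy}$ is the part of $\mathcal E$ on the path from $x$ to $y$. Summing over $x$ and absorbing the factor $\frac34$ gives $\sum_{\text{branching}}f^2\le Cq\mathcal E$.

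Every vertex inside that path has $f^2\le2f_x^2+2q\mathcal E_{xy}$. Hence $\|f\|^2\le Cq^2\mathcal E$, and so $\delta\ge1/(Cq^2)$ for every $h$.

*A wave that decays toward the leaves.* Let $m'$ be the weight of a vertex of degree 2, so that $m'\ge4\rho$. Set
$$\chi=\frac{\pi^2}4e^{\mathrm i\psi},\qquad\xi=\frac{\rho\chi}{m'q^2}.$$
We construct a vector $\mathbf v$ whose value $v_r$ depends only on the depth $r$. We require $v_0=1$ and $(\mathbf A-\xi\mathbf I)\mathbf v=0$ away from the leaves.

Put $y_0=0$ and $y_r=q(v_r-v_{r-1})$. The requirement is equivalent to $v_{r+1}=v_r+y_{r+1}/q$ together with
$$y_{r+1}=\begin{cases}y_r-\chi v_r/q,&q\nmid r,\\ \tfrac12\,(y_r-\vartheta_r\chi v_r/q),&q\mid r.\end{cases}$$
Here $\vartheta_r\in[1,\frac32]$ is the weight at depth $r$ divided by $m'$. Over $q$ consecutive steps starting at a branching depth, the pair $(v,y)$ is multiplied by
$$\exp\begin{pmatrix}0&1\\-\chi&0\end{pmatrix}\begin{pmatrix}1&0\\0&1/2\end{pmatrix}+\mathcal O(1/q),$$
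uniformly in the tuning. At $\psi=0$, the leading term is $\begin{pmatrix}0&1/\pi\\-\pi/2&0\end{pmatrix}$, whose square is $-\frac12\mathbf I$.

First choose $\psi>0$ small and then $q$ large, so that each product over $2q$ steps has operator norm at most $2^{\varepsilon-1}$. Increase $q$ if necessary so that $|\xi|\le\pi^2/(16q^2)\le r_0$, with $r_0$ from Lemma A.1. Neither choice depends on $h$ or the tuning. At the leaves,
$$\|(v_{hq},y_{hq})\|\le2^{-(1-\varepsilon)h/2}.$$

*The overshoot.* The expander edges contribute nothing to $\mathbf A\mathbf v$, because $\mathbf v$ is constant on the leaves. So $\xi^{-1}(\xi\mathbf I-\mathbf A)\mathbf v$ is supported on the leaves, where its entries have modulus at most
$$|v_{hq}|+q|y_{hq}|\le2q\,2^{-(1-\varepsilon)h/2}.$$
Multiplying this vector by $\mathbf u(\xi)$ gives $v_0=1$. Therefore $\|\mathbf u(\xi)\|_1\ge2^{(1-\varepsilon)h/2}/(2q)$.

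By Lemma A.1, $V_j>N^{1/2-\varepsilon}$ for every tuning once $h$ is large. Lemma V.3(b) gives $\mathcal R_j^\star(T)\ge N^{5/4-\varepsilon/2}\sqrt T/72$, which proves the theorem for large $h$. ∎

### D. Proof of Theorem V.6

*Regret and disagreement.* With $\eta=2\rho d$ we have $m=4\rho d$, $m_i\ge m/2$ and $p_i\ge1/(2N)$. The nonzero eigenvalues of $\mathbf A$ lie in $[\delta/2,1/2]$.

Let $\bar{\boldsymbol\theta}_t=\sum_ip_i\boldsymbol\theta_{i,t}$. The neighbor terms and the dual variables in (1) sum to zero over the agents. So $\bar{\boldsymbol\theta}_t$ performs online gradient descent on $\bar{\mathbf g}_t=\frac1N\sum_i\mathbf g_{i,t}$, with step $N/\sum_im_i\in[1/m,2/m]$. The usual telescoping argument gives, for $\|\boldsymbol\theta^\star\|\le1$,
$$\sum_t\langle\bar{\mathbf g}_t,\bar{\boldsymbol\theta}_t-\boldsymbol\theta^\star\rangle\le m/2+T/m.$$
By Assumption V.1,
$$\mathcal L_{i,t}(\tilde{\boldsymbol\theta}_{j,t})-\mathcal L_{i,t}(\boldsymbol\theta^\star)\le\langle\mathbf g_{i,t},\bar{\boldsymbol\theta}_t-\boldsymbol\theta^\star\rangle+\|\tilde{\boldsymbol\theta}_{j,t}-\bar{\boldsymbol\theta}_t\|+2\|\tilde{\boldsymbol\theta}_{i,t}-\bar{\boldsymbol\theta}_t\|.$$
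Summing over $i$ and $t$, for any choice of predictors,
$$\mathcal R_j(T)\le N\Big(\frac m2+\frac Tm+3\max_i\sum_{t\le T}\|\tilde{\boldsymbol\theta}_{i,t}-\bar{\boldsymbol\theta}_t\|\Big).\tag{13}$$

*Frequency response.* For $|z|=1$ let $s=|z-1|^2$, so that $(z-1)^2=-zs$. Expanding (4) gives
$$|k(z,\lambda)|^2=\frac s{(1-\lambda)(s-\lambda)^2+\lambda^3}.$$
For $0<\lambda\le\frac12$, this implies
$$|k|\le\sqrt2/\lambda\ \text{ for all }s,\qquad|k|\le1/\sqrt\lambda\ \text{ for }s\le\lambda/4.\tag{14}$$
For the first bound, the denominator is at least $\lambda^3$ if $s\le2\lambda$, and at least $s^2/8$ otherwise. For the second, it is at least $9\lambda^2/32$.

*Part (a).* Set $\mathbf G_t=\mathbf 0$ for $t>T$. The rows of $\mathbf M^{-1}\mathbf G_t$ have norm at most $2/m$. Parseval's identity, (3) and (14) give
$$\sum_t\|\boldsymbol\theta_{i,t}-\bar{\boldsymbol\theta}_t\|^2\le2N\cdot\frac8{\delta^2}\cdot\frac{4T}{m^2}.$$
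By Cauchy–Schwarz and (13), $\mathcal R_j(T)\le N\big(m/2+25T\sqrt N/(m\delta)\big)$. Substituting $m$ proves (a).

*Part (b).* If $a\le\delta^2/96$, apply Lemma V.3(a) with $X=2/\delta$, followed by Lemma V.2. Otherwise $\delta^3/48\le\nu\le d\delta$.

Choose a real eigenvector $\mathbf v$ for $\nu$ and an agent $j$ with $v_j=\max_i|v_i|=1$. Choose $\omega\in(0,\pi/3]$ with $|e^{\mathrm i\omega}-1|^2=\nu$. Then (4) gives $k(e^{\mathrm i\omega},\nu)=1/\nu$.

Use the pattern $\mathbf g_t=\mathbf M(\mathbf 1-\mathbf v)\cos(\omega t)/(2m)$. Since $\mathbf 1^\top\mathbf M\mathbf v=0$, its value is
$$\frac{\sum_im_i}{4m^2}\sum_{1\le t'<t\le B}\big(k_{t-t'}(\nu)-1\big)\cos\omega t'\,\cos\omega t.$$
By (6), the terms containing $k$ sum to
$$\nu^{-1}\sum_{t\le B}\cos^2\omega t+\mathcal O(\nu^{-2})=\frac B{2\nu}+\mathcal O(\nu^{-2}).$$
The remaining terms sum to at least $-\frac12\big(\sum_{t\le B}\cos\omega t\big)^2\ge-2/\nu$.

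For $B=\lceil C/\nu\rceil$, the value is therefore at least $NB/(16dm\nu)$. Lemma V.2 with $H=1/(16d^2\delta)$ proves (b). ∎

### E. Proof of Theorem V.7

*The quantizer stays in range.* We show by induction that all rows of $\mathbf E_t$ have norm at most $\zeta$. Suppose this holds up to time $t$.

The iterate $\boldsymbol\Theta_{t+1}$ does not depend on $\mathbf E_{t+1}$, so we may compute it from (4) with $\mathbf E_{t+1}=\mathbf 0$. Then $\mathbf h_{i,t}$ is row $i$ of $\hat{\boldsymbol\Theta}_{t+1}-\hat{\boldsymbol\Theta}_t$. Since $m^2\ge T$, the bracketed input in (4) has rows of norm at most $2/m+2\zeta\le4\zeta$.

Use $(z-1)k(z,0)=1$ on the range of $\boldsymbol\Pi$, and (3) and (6) on its complement. This gives
$$\|\mathbf h_{i,t}\|\le4\zeta\big(1+12\sqrt{2N}/\delta\big)\le72\,\zeta\sqrt N/\delta<2^{b-1}\Delta.$$
A transmitted update therefore leaves an error of at most $\sqrt{2L}\,\Delta/2=\zeta$. A censored update leaves an error below $\zeta$. This completes the induction.

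*The filter.* The transfer function of (8) is $F(z)=(\tau-(\tau-1)z^{-1})^{-K}$. Its impulse response is a probability distribution with mean $K(\tau-1)=8K/\sqrt\delta$. On the unit circle,
$$|F|^2=(1+\tau(\tau-1)s)^{-K}\le(1+64s/\delta)^{-K}.$$
Put $t_\ast=K/\delta$. Since $\ln(1+x)\ge x/4$ on $[0,8]$,
$$|F|\le e^{-8t_\ast s}\ \text{ for }s\le\delta/8,\qquad|F|\le3^{-K}\le\delta/N\ \text{ for }s\ge\delta/8.\tag{15}$$

*The gain at one agent.* Let $\mathbf X_t$ be supported on $1\le t\le T$, with rows of norm at most $1$. We claim that for $l\in\{0,1\}$ and every $i$,
$$\big\|F(z)(z-1)^l\,\mathbf 1_i^\top k(z,\mathbf A)(\mathbf I-\boldsymbol\Pi)\mathbf X(z)\big\|_{L^2}\le C\sqrt T\,t_\ast^{(1-l)/2},\tag{16}$$
where $L^2$ refers to normalized measure on the unit circle.

On the arc $s\ge\delta/8$, the bounds (3), (14) and (15) give a contribution of at most $8\sqrt T$.

On the arc $s\le\delta/8$, put $\xi=-(z-1)^2/(2z-1)$, so that $|\xi|\le s$. On the range of $\mathbf I-\boldsymbol\Pi$ we have $k(z,\mathbf A)=\frac{z-1}{2z-1}(\mathbf A-\xi\mathbf I)^{-1}$, and hence
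$$k(z,\mathbf A)=\frac{z-1}{2z-1}\int_0^{t_\ast}e^{t\xi}e^{-t\mathbf A}\,dt+e^{t_\ast\xi}e^{-t_\ast\mathbf A}k(z,\mathbf A).$$
The row $\mathbf 1_i^\top e^{-t\mathbf A}(\mathbf I-\boldsymbol\Pi)$ is a difference of two probability vectors and does not depend on $z$. Its product with $\mathbf X(z)$ thus has $L^2$ norm at most $2\sqrt T$. By Minkowski's inequality and (15), the integral contributes at most
$$2\sqrt T\,t_\ast\sup_{s\ge0}s^{(1+l)/2}e^{-7t_\ast s}\le C\sqrt T\,t_\ast^{(1-l)/2}.$$
In the other term, $|Fe^{t_\ast\xi}|\le1$, and $e^{-t_\ast\lambda}\le N^{-1/2}$ for $\lambda\ge\delta/2$. By (3) and the second bound in (14), it contributes at most $C\sqrt T\,\delta^{(l-1)/2}$. This proves (16).

*The regret.* By causality, we may set $\mathbf G_t=\mathbf E_t=\mathbf 0$ for $t>T$ in (4). Decompose
$$\tilde{\boldsymbol\Theta}-\boldsymbol\Pi\boldsymbol\Theta=(F-1)\boldsymbol\Pi\boldsymbol\Theta+F(\mathbf I-\boldsymbol\Pi)\mathbf E+F(\mathbf I-\boldsymbol\Pi)\hat{\boldsymbol\Theta}.$$
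The mean $\bar{\boldsymbol\theta}_t$ moves by at most $2/m$ per round, so the rows of the first term have norm at most $16K/(m\sqrt\delta)$. The rows of the second have norm at most $2\zeta$.

For the third term, use (4) and apply (16), with $l=0$ for the gradients and $l=1$ for the errors. By Cauchy–Schwarz, for every $i$,
$$\sum_{t\le T}\|\tilde{\boldsymbol\theta}_{i,t}-\bar{\boldsymbol\theta}_t\|\le CT\Big(\frac K{m\sqrt\delta}+\zeta\Big)=2Cm.$$
Now (13) gives $\mathcal R_j(T)\le CNm$. Since $\delta\ge1/(2N^3)$, we have $K\le C\ln N$, and the theorem follows. ∎
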